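# TRANSFER OF TAIL INFORMATION UNDER DEPENDENT CENSORING: IDENTIFICATION FROM CROSSINGS

Claude

*Autonomous unpublished manuscript*

Let $Y=m(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of $X$, be censored by a variable whose conditional distribution is unspecified and which is tied to $Y$ by an unknown copula that does not vary with $X$. Under a continuity assumption we determine exactly which pairs $(m,\sigma)$ are compatible with the data. Each pair yields sharp bounds on the conditional distribution of $Y$, whose width is at most the probability of censoring at the most lightly censored covariate value.

We then show that finitely many covariate values can identify $(m,\sigma)$. Join two values by an edge for each crossing of their standardized censoring distributions. For smooth margins in general position and almost every smooth copula, the central part of the data identifies $(m,\sigma)$ locally if and only if this graph contains two edge-disjoint spanning trees. If an observable subgraph keeps this property after deletion of any edge, identification is global among regular models. Five covariate values whose incidence curves cross pairwise suffice. With one real covariate, a similar crossing condition and analytic copulas, the copula and the transferred tail are generically identified as well. For finitely many covariate values we also obtain a local rate of estimation, which cannot be improved in general.

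*AMS 2020 subject classifications.* Primary 62N01, 62G05; secondary 62H05, 52C25.

*Key words and phrases.* Competing risks, copula, dependent censoring, identifiability, location-scale model, rigidity, sharp bounds.

## 1. Introduction

Let $Y$ be a possibly transformed survival time, $C$ a censoring time and $X$ a covariate. We observe $(X,Z,\Delta)$, with $Z=Y\wedge C$ and $\Delta=I(Y\le C)$. Van Keilegom and Akritas (1999) showed that the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad \varepsilon\text{ independent of }X,\tag{1.1}$$

carries information on the tail of $F(y\mid x)=P(Y\le y\mid x)$ from lightly censored to heavily censored values of $x$. Their argument requires $Y$ and $C$ to be independent given $X$. That assumption matters most where censoring is heavy, and without a model it cannot be checked [Tsiatis (1975)]. Even when the law of $\varepsilon$ is known, it is used to find $m(x)$ and $\sigma(x)$ at the point to which the tail is to be carried.

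We ask when (1.1) can itself take the place of independence. We leave the censoring distribution $G(\cdot\mid x)$ unspecified and suppose that

$$C=G^{-1}(V\mid X),\qquad V\text{ uniform on }(0,1),\qquad(\varepsilon,V)\text{ independent of }X.\tag{1.2}$$

Thus the copula of $Y$ and $C$ is unknown, but is the same for all $x$. Independent censoring is a special case.

Most work on dependent censoring restricts the copula. It is known in Zheng and Klein (1995) and, for model (1.1), in Sujica and Van Keilegom (2018). It is parametric in Lo and Wilke (2022), Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024). Akhmedov (2026) and Tedesco (2026) combine Archimedean copulas with exclusion restrictions.

With nonparametric dependence, Heckman and Honoré (1989), Abbring and van den Berg (2003) and Lee and Lewbel (2013) impose a regression model on $C$ as well as on $Y$. They use either limits at the lower end of the time axis or continuous variation of the covariates. Shih, Lo and Wilke (2026) identify ratios of covariate effects under an exclusion restriction. Bounds are obtained by Honoré and Lleras-Muney (2006) for discrete covariates, and by Willems, Beyhum and Van Keilegom (2025), who pool the bounds of Peterson (1976) over $x$. We know of no earlier result that identifies $m$ and $\sigma$ from finitely many covariate values, without tail limits, when the error law, the censoring law and the copula are all nonparametric.

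The idea is easiest to see with two groups, normalized by $m(1)=0$ and $\sigma(1)=1$. Suppose that their censoring distributions, expressed on the scale of $\varepsilon$, cross at some point. There the two groups are subject to the same selection, whatever the copula may be. They have the same fraction $1-p$ at risk and the same standardized density of observed failures. If $y_i(p)$ is the $p$th quantile of $Z$ in group $i$ and $h_1(\cdot\mid i)$ is the subdensity of the uncensored observations, it follows that

$$\sigma(2)=\frac{h_1(y_1(p)\mid1)}{h_1(y_2(p)\mid2)},\qquad m(2)=y_2(p)-\sigma(2)y_1(p).$$

The level $p$ is unknown, so one crossing places $(m(2),\sigma(2))$ on an observable plane curve. Two crossings make it a double point of the curve, and three make it a triple point. Heteroscedasticity produces crossings even when $C$ has the same distribution in all groups.

Theorem 3.1 shows that a single order condition exhausts the information on $(m,\sigma)$. Theorem 3.2 gives, for smooth margins in general position and almost every copula, the exact number of local degrees of freedom left by the central part of the data. Theorems 3.3 and 3.5 give global identification among regular models, again for almost every copula, under a crossing condition on the observable distribution.

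Several ideas come from elsewhere. Comparing subpopulations with equal selection probabilities is familiar from Ahn and Powell (1993), and nested subdensities from Kitagawa (2015). Crossings of distribution functions were used for identification in triangular models by D'Haultfœuille and Février (2015) and Torgovitsky (2015). Our graph conditions are analogues, for the affine group of the line, of the rigidity criteria for body-and-bar frameworks of Tay (1984) and Connelly, Jordán and Whiteley (2013). The rank computation follows Whiteley (1988).

Section 2 contains definitions and assumptions, and Section 3 the main results. Four lemmas are proved in Section 4, and the theorems in Section 5.

## 2. Definitions and assumptions

The support $\mathcal X$ of $X$ is a compact metric space, possibly finite. A *structure* consists of

- continuous functions $m$ and $\sigma>0$;
- a Borel family of distribution functions $G(\cdot\mid x)$ on $(-\infty,\infty]$;
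- a law for $(\varepsilon,V)$ under which $V$ is uniform, $\varepsilon$ has a density $f_e$, and the conditional law of $V$ given $\varepsilon$ has no atoms.

Write $F_e=1-S_e$ for the distribution function of $\varepsilon$ and $\theta=(m,\sigma)$. An affine change of $\varepsilon$ replaces $\theta$ by $(m+a\sigma,b\sigma)$. We remove this ambiguity by setting $m=0$ and $\sigma=1$ at one reference point.

Let $H(y\mid x)=P(Z\le y\mid x)$ and $H_1(y\mid x)=P(Z\le y,\Delta=1\mid x)$, with densities $h$ and $h_1$ where they exist. A structure *generates the data* if it yields these two functions for every $x$. Its $\theta$ is then called *admissible*.

(A1) $H(y\mid x)$ and $h_1(y\mid x)$ are continuous in $(x,y)$.

For any candidate $\theta$, define the standardized fraction at risk and failure density,

$$R_x(u)=1-H(m(x)+\sigma(x)u\mid x),\qquad q_x(u)=\sigma(x)\,h_1(m(x)+\sigma(x)u\mid x).$$

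For a structure, put $g_x(u)=G(m(x)+\sigma(x)u\mid x)$ and

$$S(u,t)=P(\varepsilon>u,V>t),\qquad K(u,t)=f_e(u)P(V>t\mid\varepsilon=u).$$

Given $X=x$, the event $Y<C$ is $V>g_x(\varepsilon)$, and ties have probability zero. Hence the structure generates the data if and only if, for every $x$,

$$R_x(u)=S(u,g_x(u))\ \text{ for all }u,\qquad q_x(u)=K(u,g_x(u))\ \text{ for almost all }u.\tag{2.1}$$

The copula $\mathsf C$ of $(\varepsilon,V)$ is *regular* if it is twice continuously differentiable with positive density on $(0,1)^2$, and $\partial_1\mathsf C$ is continuous on $(0,1)\times[0,1]$. A structure is *regular* if its copula is regular and $f_e$ is positive and continuous. Since $S(u,t)=1-F_e(u)-t+\mathsf C(F_e(u),t)$, its partial derivatives then satisfy

$$S_u=-K<0,\qquad S_t<0,\qquad S_{ut}>0\qquad\text{on }\mathbb R\times(0,1).\tag{2.2}$$

The next assumptions concern the true structure only.

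(A2) The structure is regular, and $F_e$ and $\mathsf C$ are infinitely differentiable. The function $G(y\mid x)$ is positive, continuous in $(x,y)$, and infinitely differentiable in $y$ where it is less than one.

(A3) (i) For $x\ne x'$, the equation $g_x(u)=g_{x'}(u)<1$ has finitely many solutions, called *crossings*, and $g_x'\ne g_{x'}'$ at each of them.

(ii) No three of the curves $g_x$ pass through the same crossing point.

Assumption (A2) implies (A1), and it allows follow-up to end at a finite time depending on $x$.

**Graphs.** For an admissible $\theta$ and a finite set $A\subset\mathcal X$, the *contact graph* has vertex set $A$ and one edge between $i$ and $j$ for each $u$ with $R_i(u)=R_j(u)>0$. Under (A2), the contacts of the true $\theta$ are its crossings.

For a multigraph $\Gamma$ on $k$ vertices and a partition $\mathcal P$ of the vertices, let $e(\mathcal P)$ count the edges joining different blocks. Put

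$$\delta(\Gamma)=\max_{\mathcal P}\{2(|\mathcal P|-1)-e(\mathcal P)\}\ge0.$$

We use the following form of the theorem of Nash-Williams (1961) and Tutte (1961); see Schrijver (2003), Chapter 51:

$$\text{the largest union of two forests in }\Gamma\text{ has }2k-2-\delta(\Gamma)\text{ edges.}\tag{2.3}$$

In particular, $\delta(\Gamma)=0$ if and only if $\Gamma$ has two edge-disjoint spanning trees. Call $\Gamma$ *overbraced* if $e(\mathcal P)\ge2|\mathcal P|-1$ whenever $|\mathcal P|\ge2$. This means that two such trees remain after deletion of any one edge.

**An observable graph.** The *incidence curve* $\Pi_x$ is defined on $[0,1]$ by $H_1(y\mid x)=\Pi_x(H(y\mid x))$ and continuity. Let $D=\Pi_i-\Pi_j$. A point $p\in(0,1)$ is a *record high* if $D(p)>D(p')$ for all $0\le p'<p$, and record lows are defined likewise.

Let $n_{ij}$ be the supremum of those $N$ for which some $p_0<\dots<p_N$ are alternately record highs and record lows, and put $n_{ij}=0$ if there are no records. The graph $\Gamma_{\rm obs}$ has $n_{ij}$ edges between $i$ and $j$. We say that $\Pi_i$ and $\Pi_j$ *cross* if $D$ takes both signs. In that case $n_{ij}\ge1$.

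**Almost every copula.** The *2-jet* of a function at a point consists of its value and its derivatives of orders one and two. A *random copula* is a series

$$\mathsf C=\mathsf C_0+\sum_{\nu\ge1}\xi_\nu\phi_\nu,$$

where the $\xi_\nu$ are independent and uniform on $[-1,1]$, and $\mathsf C_0,\phi_\nu$ are nonrandom smooth functions such that:

(a) the series and each differentiated series converge absolutely and locally uniformly on $(0,1)^2$, and the sum is a regular copula for every $\xi$;

(b) finite linear combinations of the $\phi_\nu$ realize arbitrary 2-jets at any finite set of distinct points.

With $m,\sigma,F_e,G$ fixed, a statement holds *for almost every copula* if it has probability one for every random copula. This adapts the notion of prevalence of Hunt, Sauer and Yorke (1992).

Random copulas exist arbitrarily close to any smooth regular $\mathsf C_0$: take sufficiently small multiples of monomials times bump functions on rational rectangles. If $\mathsf C_0$ is the independence copula, sufficiently small multiples of $s^at^b(1-s)(1-t)$, $a,b\ge1$, give a random copula that is real analytic.

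## 3. Main results

### 3.1. *The identified set and the transfer of bounds*

**THEOREM 3.1.** *Assume* (A1).

(a) *A continuous pair $\theta=(m,\sigma)$, $\sigma>0$, is admissible if and only if, for almost every $u$ and all $x,x'$,*

$$R_x(u)\le R_{x'}(u)\quad\Longrightarrow\quad q_x(u)\le q_{x'}(u).\tag{3.1}$$

(b) *Let $\theta$ be admissible and put $u=(y-m(x))/\sigma(x)$. Over all structures with this $\theta$ that generate the data, the infimum and supremum of $F(y\mid x)$ are*

$$L(u)=\int_{-\infty}^u\max_{x'}q_{x'}(v)\,dv\qquad\text{and}\qquad U(u)=1-\max_{x'}R_{x'}(u).$$

*Moreover,*

$$U(u)-L(u)\le\min_{x'}P\big(Z\le m(x')+\sigma(x')u,\ \Delta=0\mid X=x'\big).\tag{3.2}$$

Thus, once $\theta$ is identified, 5% censoring at one covariate value determines $F(y\mid x)$ to within 0.05 for all $x$ and $y$. This includes values of $y$ beyond the end of follow-up at $x$. It remains to decide when $\theta$ is identified.

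### 3.2. *Local identification from finitely many covariate values*

Let $\mathcal X=\{1,\dots,k\}$, with reference point 1, and let $\Gamma$ be the true contact graph. For a crossing $e$ of $i$ and $j$ at $u_e$, put

$$\kappa_e=\Big(\frac{S_{uu}}{S_u}-\frac{S_{ut}}{S_t}\Big)(u_e,g_i(u_e)).$$

Let $M$ be the matrix of the linear forms

$$\kappa_e(a_i-a_j)+(1+u_e\kappa_e)(b_i-b_j),\qquad e\in\Gamma,\tag{3.3}$$

in the $2k-2$ variables $(a_i,b_i)_{i\ge2}$, where $a_1=b_1=0$.

Choose $0<p_0<p_1<1$ such that all crossing levels $1-R_i(u_e)$ lie in $(p_0,p_1)$, and let $I_i=\{y:p_0<H(y\mid i)<p_1\}$. Let $\Theta_I$ be the set of parameters of structures that reproduce $H(\cdot\mid i)$ and $h_1(\cdot\mid i)$ on $I_i$ for every $i$. It contains every admissible parameter. Working with $\Theta_I$ excludes identification through tail limits.

**THEOREM 3.2.** *Assume* (A2) *and* (A3), *with $\mathcal X$ finite.*

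(a) *If $M$ has rank $2k-2$, the true parameter is an isolated point of $\Theta_I$.*

(b) *For almost every copula, $M$ has rank $2k-2-\delta(\Gamma)$. For every choice of $p_0,p_1$ as above, $\Theta_I$ is then a smooth manifold of dimension $\delta(\Gamma)$ near the true parameter, and each of its nearby points belongs to a regular structure.*

*In particular, for almost every copula, the true parameter is isolated in $\Theta_I$ if and only if $\Gamma$ contains two edge-disjoint spanning trees.*

**REMARK 3.1.** If every pair of groups crosses once, then $\delta(\Gamma)=1$ for $k=2,3$ and $\delta(\Gamma)=0$ for $k\ge4$.

Part (a) can be checked for a given copula. Under independence, $\kappa_e=(\lambda'/\lambda)(u_e)$, where $\lambda$ is the hazard of $\varepsilon$. For logistic or minimum extreme value errors, $u+\lambda(u)/\lambda'(u)$ is strictly increasing, so two groups with two crossings give full rank.

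The words "almost every" cannot be dropped from (b). Take independence, $\lambda(u)=e^u$, and a strictly increasing $G$ free of $x$. Then $(a_i,b_i)=(m(i)-\sigma(i)+1,\ \sigma(i)-1)$ annihilates (3.3), however large $k$ is.

### 3.3. *Global identification*

A distant parameter may have a contact graph quite different from the true one. The next theorem allows for this.

**THEOREM 3.3.** *Assume* (A2) *and* (A3)(i), *and let $A\subset\mathcal X$ be finite. For almost every copula the following holds. If a regular structure with parameter $(\tilde m,\tilde\sigma)$ generates the data and has an overbraced contact graph on $A$, then there are constants $a$ and $b>0$ such that*

$$\tilde m=m+a\sigma,\qquad\tilde\sigma=b\sigma\qquad\text{on }A.\tag{3.4}$$

*If $\Gamma_{\rm obs}$ is overbraced on $A$, then* (3.4) *holds for every regular structure that generates the data.*

**COROLLARY 3.4.** *Assume* (A2) *and* (A3)(i), *and let $\mathcal X$ be finite with at least five points. For almost every copula, if the incidence curves cross pairwise, then $(m,\sigma)$ is globally identified among regular structures.*

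**THEOREM 3.5.** *Assume* (A2) *and* (A3)(i), *and let $\mathcal X$ be a nondegenerate compact interval. For almost every copula the following holds. Suppose each point of $\mathcal X$ has a neighborhood in which the incidence curves cross pairwise. Then:*

(a) *Every regular structure generating the data has the true $m$ and $\sigma$.*

(b) *If its copula and the true copula are both real analytic on $(0,1)^2$, the two copulas are equal. The two structures then have the same $F(y\mid x)$ whenever*

$$\frac{y-m(x)}{\sigma(x)}<\tau:=\sup\{u:\max_{x'}R_{x'}(u)>0\}.$$

The number $\tau$ is the upper endpoint of the censored residuals. The range in (b) is therefore the one that Van Keilegom and Akritas (1999) reach under independence. Part (b) uses analytic continuation, and we claim no rate of estimation for it.

**REMARK 3.2.** The crossing condition holds in a natural situation. Suppose that the true $G$ is free of $x$ and has a positive density on $\mathbb R$, that $\sigma$ is one-to-one, and that the probability of censoring increases strictly with $\sigma(x)$. Competing structures need not satisfy any of this.

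If $\sigma(i)>\sigma(j)$, the curves $g_i,g_j$ cross once, transversally, and $g_i<g_j$ to the left of the crossing $u_e$. At the crossing level,

$$\Pi_i-\Pi_j=\int_{-\infty}^{u_e}(q_i-q_j)>0,$$

whereas $\Pi_i(1)<\Pi_j(1)$. Hence the incidence curves cross.

For example, let $\varepsilon$ and $C$ be standard normal, $\mathcal X=[1,2]$, $m(x)=1+x^2$ and $\sigma(x)=x$. Under independence the probability of censoring is the standard normal distribution function at $(1+x^2)^{1/2}$. Differentiation under the integral shows that its derivative stays positive when the copula density is uniformly close to one. Theorem 3.5 therefore applies almost surely to the analytic random copulas of Section 2 that are close enough to independence.

### 3.4. *Estimation*

Return to Section 3.2, with $n$ independent observations and a fixed distribution of $X$. Fix an integer $\ell\ge2$. For $w=(\theta,(u_e)_{e\in\Gamma})$, let

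$$\Phi(w)=\big(R_i(u_e)-R_j(u_e),\ q_i(u_e)-q_j(u_e)\big)_{e\in\Gamma}.$$

Estimate $h$ and $h_1$ in each group with a smooth, compactly supported kernel of order $\ell$ and bandwidth $a_n=n^{-1/(2\ell+1)}$, and estimate $H$ by integration. This gives $\hat\Phi$. Let $\hat\theta$ be the first component of a minimizer of $|\hat\Phi|$ over a fixed small closed ball $W$ around the true $w$. The estimator is thus local.

Let $\mathcal N_\eta$ consist of the structures that satisfy (A1) and are within $\eta$ of the truth in the parameter, in the $C^{\ell+1}(I_i)$ norm of each $H(\cdot\mid i)$, and in the $C^\ell(I_i)$ norm of each $h_1(\cdot\mid i)$.

**THEOREM 3.6.** *Assume* (A2) *and* (A3), *with $\mathcal X$ finite and $\operatorname{rank}M=2k-2$.*

(a) *If $W$ and then $\eta$ are chosen small enough, the error of $\hat\theta$ is $O_P(n^{-\ell/(2\ell+1)})$ uniformly over $\mathcal N_\eta$.*

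(b) *There is a two-group structure satisfying these assumptions such that, for every $\eta>0$, no estimator has a faster rate uniformly over $\mathcal N_\eta$.*

## 4. Some auxiliary results

The first lemma builds a structure from a failure density that is a monotone function of the fraction at risk.

**LEMMA 4.1.** *Let $\Psi(u,r)$ be Borel in $u$, continuous and nondecreasing in $r$, zero for $r\le0$, and bounded by a function of $u$ that is integrable on every half-line $(-\infty,v]$. For $0\le t\le1$, the problem*

$$\partial_uS(u,t)=-\Psi(u,S(u,t)),\qquad S(-\infty,t)=1-t,\tag{4.1}$$

*has a unique solution. Let $R_x(u)\ge0$ be continuous in $(x,u)$, with $R_x(-\infty)=1$ and $dR_x(u)\le-\Psi(u,R_x(u))\,du$. Then $R_x\le S(\cdot,0)$.*

*If also $S(\infty,0)=0$, then $S$ is the survival function of a pair $(\varepsilon,V)$ as in Section 2, and there is a Borel family of distribution functions $g_x$ with*

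$$S(u,g_x(u))=R_x(u),\qquad K(u,g_x(u))=\Psi(u,R_x(u)).$$

**PROOF.** Existence follows from Carathéodory's theorem, after mapping $(-\infty,v]$ to a bounded interval. Let $a$ solve the differential equation, and let $b$ be continuous with $db\le-\Psi(u,b)\,du$. By monotonicity of $\Psi$, the difference $b-a$ is nonincreasing on every interval where it is positive. Hence

$$(b-a)^+\text{ is nonincreasing.}\tag{4.2}$$

This gives uniqueness, $S(\cdot,1)=0$ and $R_x\le S(\cdot,0)$. It also shows that, for $t<t'$, the difference $S(u,t)-S(u,t')$ lies in $[0,t'-t]$ and is nonincreasing in $u$.

If $S(\infty,0)=0$, then $S$ is therefore a joint survival function with uniform second margin. By (4.1) we may take $K(u,t)=\Psi(u,S(u,t))$. This is continuous in $t$, so $V$ given $\varepsilon$ has no atoms.

Put $g_x(u)=\max\{t:S(u,t)\ge R_x(u)\}$. Then $S(u,g_x(u))=R_x(u)$. For $v>u$, (4.2) gives $R_x(v)\le S(v,g_x(u))$, so $g_x$ is nondecreasing. It is upper semicontinuous in $(x,u)$, hence Borel and right continuous. Finally $g_x\le1-R_x$, so $g_x(-\infty)=0$. □

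**LEMMA 4.2.** *Assume* (A2). *Every admissible parameter has at least $n_{ij}$ contacts between $i$ and $j$.*

**PROOF.** We may suppose that there are finitely many contacts. For $0<p<1$, let $u_i(p)$ solve $1-R_i(u)=p$. It is unique and continuous in $p$, since $h_1>0$ where $H<1$. The contact levels cut $(0,1)$ into intervals on each of which $u_i-u_j$ has constant sign.

Fix $p$, and let $p'$ be the last contact level strictly below it. If there is none, put $p'=0$ and $u_i(0)=u_j(0)=-\infty$. Suppose that $u_i<u_j$ on $(p',p)$. Then $R_i\le R_j$ on $(u_i(p'),u_i(p))$. By (2.1) and the necessity part of Theorem 3.1(a), whose proof does not use this lemma,

$$\Pi_i(p)-\Pi_i(p')=\int_{u_i(p')}^{u_i(p)}q_i\le\int_{u_j(p')}^{u_j(p)}q_j=\Pi_j(p)-\Pi_j(p').$$

So $p$ is not a record high. Thus $u_i-u_j$ is positive immediately to the left of each record high and, by symmetry, negative immediately to the left of each record low. Each alternation requires another contact. □

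**LEMMA 4.3.** *Assume* (A2), *and let a regular structure generate the data. Denote its standardized functions by $\tilde R_i,\tilde q_i$. Suppose that $\tilde R_i(u)$ has the same positive value for all $i$ in a set $B$. Then there is a number $\Lambda$ such that*

$$J_i=\big(\tilde R_i(u),\ \tilde q_i(u),\ \tilde q_i'(u)-\Lambda\tilde R_i'(u)\big)$$

*is the same for all $i\in B$.*

**PROOF.** The derivatives exist by (A2). Since $\tilde S$ is continuous and strictly decreasing in $t$, (2.1) shows that each $\tilde g_i$ is continuous and that $\tilde g_i(u)=t$ is the same for all $i\in B$. We have $t<1$ because $\tilde R_i(u)>0$. We have $t>0$ because, under (A2), censoring before any given time has positive probability.

By continuity, both identities in (2.1) hold at every $v$ near $u$. Cauchy's mean value theorem in the second argument gives, as $v\to u$,

$$\tilde q_i(v)-\tilde q_j(v)=(\Lambda+o(1))\{\tilde R_i(v)-\tilde R_j(v)\},\qquad\Lambda=-\tilde S_{ut}(u,t)/\tilde S_t(u,t).$$

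Both differences vanish at $u$. Divide by $v-u$ and pass to the limit. □

For the last lemma, let $w$ range over an open subset of $\mathbb R^a$. Consider $b$ equations depending smoothly on $w$ and on the 2-jets of $S$ at finitely many points of $\mathbb R\times(0,1)$. The points are smooth nonrandom functions of $w$. Call a solution *free* if, with $w$ fixed, the derivative of the equations with respect to the jets at the distinct points involved is onto $\mathbb R^b$.

**LEMMA 4.4.** *Let $F_e$ be as in* (A2) *and let $\mathsf C$ be a random copula.*

(a) *The 2-jets of $S$ at finitely many fixed distinct points have a joint Lebesgue density.*

(b) *If $b>a$, the system almost surely has no free solution.*

**PROOF.** The 2-jet of $S$ at $(u,t)$ is an invertible affine function of the 2-jet of $\mathsf C$ at $(F_e(u),t)$. By the interpolation property, the jets in (a) are a surjective affine function of finitely many of the $\xi_\nu$ when the others are fixed. This proves (a).

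At a free solution, the same property provides $b$ coefficients with respect to which the Jacobian is nonsingular. Fix such a set of indices and condition on the remaining coefficients. By the implicit function theorem, the solutions at which this Jacobian is nonsingular lie on countably many smooth graphs over open subsets of $\mathbb R^a$. Their projection to the $b$ coefficients is null, because $a<b$.

The event in question is a projection of a $\sigma$-compact set, so it is measurable and Fubini's theorem applies. There are countably many sets of indices. □

## 5. Proofs of main results

**PROOF OF THEOREM 3.1.** *Necessity.* Let a structure generate the data. For rational $t<t'$, the absolutely continuous function $S(\cdot,t)-S(\cdot,t')$ has derivative zero almost everywhere on its zero set. Hence, for almost every $u$, the continuous function $K(u,\cdot)$ is constant on every interval on which $S(u,\cdot)$ is constant. Both functions are nonincreasing, so

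$$\Psi(u,S(u,t))=K(u,t)\tag{5.1}$$

defines a continuous nondecreasing function $\Psi(u,\cdot)$ on $[0,S_e(u)]$.

By (2.1), for almost every $u$, the identity $q_x(u)=\Psi(u,R_x(u))$ holds for a countable dense set of $x$. By continuity it holds for all $x$. This proves (3.1). Moreover $q_x\le f_e$ and $R_x\le S_e$, which give $L\le F_e\le U$.

*Sufficiency.* Suppose that (3.1) holds, and put $R^*=\max_xR_x$ and $q^*=\max_xq_x$. For almost every $u$, a maximizer $x$ of $R_x(u)$ also maximizes $q_x(u)$, and

$$R^*(u-\eta)-R^*(u)\ge R_x(u-\eta)-R_x(u)\ge\int_{u-\eta}^uq_x.$$

Hence $q^*\le-(R^*)'$ almost everywhere, and $\int q^*\le1$.

For almost every $u$, the map $R_x(u)\mapsto q_x(u)$ is well defined and nondecreasing. It is continuous by compactness of $\mathcal X$. Also, $R_x(u)=0$ implies $q_x(u)=0$. Adjoin the point $(0,0)$ and interpolate linearly across the gaps to define $\Psi(u,\cdot)$ on $[0,R^*(u)]$. For a fixed $u_1$ and a constant $c>0$, set

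$$\Psi(u,r)=q^*(u)+c\,I(u\ge u_1)\{r\wedge1-R^*(u)\},\qquad r\ge R^*(u).$$

Put $\Psi=0$ for $r\le0$ and on the exceptional set of $u$. Since $dH\ge dH_1$, we have $dR_x\le-\Psi(u,R_x)\,du$.

Lemma 4.1 gives $S(\cdot,0)\ge R^*$. By (4.1) and the monotonicity of $R^*$,

$$S(u,0)\le R^*(v)+e^{-c(u-v)},\qquad u\ge v\ge u_1.\tag{5.2}$$

Dini's theorem gives $R^*(\infty)=0$, so $S(\infty,0)=0$. Lemma 4.1 now supplies a structure satisfying (2.1).

*Sharpness.* Choosing $u_1=u$ gives $F_e(u)=L(u)$. Choosing $u_1=v<u$, and letting first $c\to\infty$ and then $v\uparrow u$ in (5.2), gives $F_e(u)\to U(u)$. Finally, $U(u)-L(u)\le1-R_{x'}(u)-\int_{-\infty}^uq_{x'}$ for every $x'$, which is (3.2). □

From now on, quantities without a tilde belong to the true structure. A candidate parameter is described by increasing affine maps $T_x(u)=\alpha_x+\beta_xu$, through

$$\tilde m(x)=m(x)+\sigma(x)\alpha_x,\qquad\tilde\sigma(x)=\sigma(x)\beta_x.$$

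Its standardized functions are

$$\tilde R_x=R_x\circ T_x,\qquad\tilde q_x=\beta_x\,q_x\circ T_x.\tag{5.3}$$

Under (A2), the function $\Psi$ in (5.1) is smooth on $\mathcal O=\{(u,r):0<r<S_e(u)\}$. Differentiating (5.1) gives

$$\Psi_r=-\frac{S_{ut}}{S_t}>0,\qquad\frac{\Psi_u}{\Psi}=\frac{S_{uu}}{S_u}-\frac{S_{ut}}{S_t}.\tag{5.4}$$

**PROOF OF THEOREM 3.2.** *Step 1: the crossing equations.* Let $T=(T_i)$ be near the identity, with $T_1$ equal to it. At a crossing $e$ we have $R_i'-R_j'=(g_i'-g_j')S_t\ne0$. Hence $\tilde R_i-\tilde R_j$ has a unique zero $u_e(T)$ near $u_e$, which is simple and depends smoothly on $T$. Put

$$\rho_e(T)=(\tilde q_i-\tilde q_j)(u_e(T)).$$

Suppose that $T$ represents a point of $\Theta_I$. In its structure, $S$ and $K$ are both nonincreasing in $t$. By (2.1) and continuity, $(\tilde R_i-\tilde R_j)(\tilde q_i-\tilde q_j)\ge0$ near $u_e$. The first factor changes sign, so $\rho_e(T)=0$.

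With $u=u_e(T)$ and $r=\tilde R_i(u)$, we can write

$$\rho_e(T)=\beta_i\Psi(T_i(u),r)-\beta_j\Psi(T_j(u),r).$$

When $T$ is the identity, the right side vanishes for every $(u,r)$. The variation of $(u,r)$ therefore contributes nothing to the derivative there. By (5.4), that derivative is a positive multiple of the form (3.3). If $M$ has full column rank, the identity is an isolated zero of $\rho=(\rho_e)$. This proves (a).

*Step 2: every nearby zero of $\rho$ comes from a regular structure.* Choose smooth functions $\chi_i$, compactly supported in $\{g_i<1\}$ and equal to one on a neighborhood of $\{p_0\le1-R_i\le p_1\}$. Define

$$T_i^\circ(u)=u+\chi_i(u)\{T_i(u)-u\},\qquad R_i^\circ=R_i\circ T_i^\circ,\qquad q_i^\circ=(T_i^\circ)'\,q_i\circ T_i^\circ.$$

For $T$ near the identity, $T_i^\circ$ is an increasing diffeomorphism, so $dR_i^\circ\le-q_i^\circ\,du$. The functions

$$d_i(u)=q_i^\circ(u)-\Psi(u,R_i^\circ(u))$$

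are smooth and vanish outside the support of $\chi_i$. They tend to zero with all derivatives as $T$ tends to the identity. If $\rho(T)=0$, then $d_i=d_j$ at $u_e(T)$ for every edge $e$ between $i$ and $j$.

We construct a small correction $E(u,r)$ with $E(u,R_i^\circ(u))=d_i(u)$ for all $i$. The graphs of the $R_i$ over the supports of the $\chi_i$ form a compact set $\mathcal K\subset\mathcal O$. By (A3), we can cover $\mathcal K$ with finitely many small rectangles, relatively compact in $\mathcal O$, of two kinds. The closure of a rectangle of the first kind meets the graph of only one $R_i$, and there we use $d_i(u)$. One of the second kind surrounds a crossing and its closure meets only the graphs of $R_i$ and $R_j$. There we use

$$d_i(u)+\{r-R_i^\circ(u)\}\frac{d_j(u)-d_i(u)}{R_j^\circ(u)-R_i^\circ(u)}.$$

The denominator has one simple zero, at which the numerator vanishes. The expression is therefore smooth, and it tends to zero in $C^1$. Glue these local functions with a fixed partition of unity summing to one near $\mathcal K$. This gives $E$, supported in a fixed compact subset of $\mathcal O$.

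For $T$ close enough to the identity, $(\Psi+E)_r>0$ on $\mathcal O$. Extend $\Psi+E$ constantly in $r$ outside $[0,S_e(u)]$ and apply Lemma 4.1 to the $R_i^\circ$. The resulting survival function $S^\circ$ equals $S$ for sufficiently negative $u$, and for $t$ near 0 or 1. In particular $F_e$ is unchanged. By smooth dependence on initial values, $S^\circ$ is smooth and $S^\circ_t<0$. Also

$$S^\circ_{ut}=-(\Psi+E)_r\,S^\circ_t>0.$$

The structure is thus regular. Since $T_i^\circ=T_i$ on the standardized window, it reproduces the data on $I_i$ when given the parameter represented by $T$. Hence $\Theta_I$ coincides with $\{\rho=0\}$ near the truth.

*Step 3: the rank.* Write $\delta=\delta(\Gamma)$, and let $\mathcal P$ attain the maximum that defines it. The vectors $(a_i,b_i)$ that are constant on blocks, with $a_1=b_1=0$, form a space of dimension $2(|\mathcal P|-1)$. On this space only $e(\mathcal P)$ of the forms (3.3) can be nonzero. Thus $\dim\ker M\ge\delta$ for every copula.

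For $\kappa_e\ne0$, the form (3.3) is proportional to

$$(a_i-a_j)+\omega_e(b_i-b_j),\qquad\omega_e=u_e+1/\kappa_e.$$

By (2.3), there are two disjoint forests with $2k-2-\delta$ edges in total. Give $\omega_e$ one value on the first forest and another on the second, both different from all $u_e$. After an invertible change of variables, the corresponding rows are the incidence matrices of the two forests in separate sets of variables. They are therefore independent.

Some minor of $M$ of order $2k-2-\delta$ is consequently a nonzero polynomial in $(\kappa_e)$. By (A3)(ii), different edges have different crossing points. By Lemma 4.4(a) and the dependence of $\kappa_e$ on $S_{uu}$, the vector $(\kappa_e)$ has a density. Hence $\dim\ker M=\delta$ almost surely.

*Step 4: the dimension.* Restrict $T$ to be constant on the blocks of $\mathcal P$. The equations for edges within blocks then hold identically. The remaining $e(\mathcal P)$ equations involve $e(\mathcal P)+\delta$ variables, and their derivative has a kernel of dimension at most $\delta$. It is therefore surjective, so $\{\rho=0\}$ contains a $\delta$-dimensional manifold through the identity.

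On the other hand, $\{\rho=0\}$ is locally contained in the $\delta$-dimensional manifold defined by $2k-2-\delta$ equations with independent derivatives. The two manifolds coincide near the identity. □

**PROOF OF THEOREM 3.3.** The second assertion follows from the first and Lemma 4.2. For the first, we remove finitely many null events, none of which depends on the competing structure. By (A3)(i) and Lemma 4.4(a), we may assume that

$$S\text{ takes different values at different true crossing points of the groups in }A.\tag{5.5}$$

Let a regular structure generate the data. Partition $A$ into *blocks* according to equality of the maps $T_i$. We must show that there is only one block. An affine change of the competitor's error lets us take any one $T_i$ to be the identity.

A *cluster* is a pair $(u,B)$, where $B\subset A$ is a maximal set of at least two groups on which $\tilde R_i(u)$ has a common positive value. To each member $i$ attach the point

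$$z_i=\big(T_i(u),\,g_i(T_i(u))\big)\in\mathbb R\times(0,1).$$

By (5.3), the vector of Lemma 4.3 is

$$J_i=\Big(S,\ -\beta_iS_u,\ -\beta_i^2(S_{uu}+g_i'S_{ut})-\Lambda\beta_i(S_u+g_i'S_t)\Big),\tag{5.6}$$

with $S$ and its derivatives evaluated at $z_i$, and $g_i'$ at $T_i(u)$. Its dependence on $(S,S_u,S_{uu})$ is triangular with nonzero diagonal. Thus $J_i$ can be moved in any direction by changing the jet at $z_i$ alone.

Within a cluster,

$$z_i=z_j\quad\Longleftrightarrow\quad T_i=T_j.\tag{5.7}$$

Indeed, if $T_i=T_j$, the two points have the same abscissa and the same value of $S$, and $S_t<0$. Conversely, if $z_i=z_j$, then $T_i(u)=T_j(u)$, and the second coordinate of (5.6) gives $\beta_i=\beta_j$.

*Step 1: almost surely no cluster contains two members of one block and a member of another.* Let these be $i,j$ and $l$, and take $T_i=T_j$ to be the identity. Then $z_i=z_j$ is one of finitely many true crossing points. Since $g_i'\ne g_j'$ there, the identity $J_i=J_j$ forces $\Lambda=-(S_{ut}/S_t)(z_i)$.

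The condition $J_l=J_i$ is now a system of three equations in the two unknowns $(\alpha_l,\beta_l)$. The solution is free because $z_l\ne z_i$. Lemma 4.4(b) excludes it.

*Step 2: almost surely no cluster meets four blocks.* Choose members $i_1,\dots,i_4$ from different blocks, and take $T_{i_1}$ to be the identity. The conditions $J_{i_2}=J_{i_3}=J_{i_4}=J_{i_1}$ are nine equations. There are eight unknowns: three affine maps, $u$ and $\Lambda$. The four points are distinct by (5.7), so the solution is free and is again excluded.

Consequently, every cluster that meets more than one block has two or three members, all in different blocks.

*Step 3: counting the remaining equations.* Suppose that there are $N\ge2$ blocks and that the competitor's graph is overbraced. Choose $2N-1$ edges joining different blocks. Let $(u_1,B_1),\dots,(u_c,B_c)$ be the distinct clusters containing them. Within each cluster, equate the first two coordinates of (5.6).

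The unknowns are $u_1,\dots,u_c$ and the affine maps of $N-1$ blocks. The numbers of unknowns and equations are

$$a=2(N-1)+c,\qquad b=\sum_{\mu=1}^c2(|B_\mu|-1).$$

Since each $|B_\mu|$ is 2 or 3,

$$b-c=\sum_\mu(2|B_\mu|-3)=\sum_\mu\binom{|B_\mu|}{2}\ge2N-1.$$

Hence $b>a$.

It remains to check freeness, since different clusters may share a point. If they share it through the same group $i$, they have the same $u$, and by maximality they are the same cluster. So a shared point lies on two different curves $g_i$ and is a true crossing point.

The points of a cluster are distinct and have the same value of $S$. By (5.5), at most one of them is a true crossing point. Call that member the root, or choose any root if there is none. Write the equations of the cluster as differences between each other member and the root. Every nonroot point then occurs in exactly one pair of equations, and that pair can be moved arbitrarily through $(S,S_u)$ at the point. The solution is therefore free.

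There are finitely many choices of the partition and of $B_1,\dots,B_c$, and Lemma 4.4(b) excludes each of them almost surely. Thus $N=1$. □

**PROOF OF COROLLARY 3.4.** The graph $\Gamma_{\rm obs}$ contains the complete graph on $k$ vertices. Among partitions into $N\ge2$ blocks, the number of edges of the complete graph joining different blocks is smallest when $N-1$ blocks are singletons. It then equals

$$(N-1)(2k-N)/2\ge(N-1)k/2>2(N-1).$$

So $\Gamma_{\rm obs}$ is overbraced. Apply Theorem 3.3 and the normalization. □

**PROOF OF THEOREM 3.5.** Almost surely, Theorem 3.3 holds simultaneously for all sets of five rational points of $\mathcal X$. In a neighborhood where the incidence curves cross pairwise, it shows that $T_x$ is the same at all rational points. By continuity, $T_x$ is locally constant. It is therefore constant, and by the normalization it is the identity. This proves (a).

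For (b), define $\gamma$ on the triangle $\{0<s<1,\ 0<r<1-s\}$ by

$$\gamma\big(s,\,1-s-t+\mathsf C(s,t)\big)=1-\partial_1\mathsf C(s,t).$$

It is analytic by the implicit function theorem, and $\Psi(u,r)=f_e(u)\gamma(F_e(u),r)$. Define $\tilde\gamma$ and $\tilde\Psi$ likewise for the competitor. By (a), the two structures have the same $R_x$ and $q_x$, so

$$\Psi(u,R_x(u))=\tilde\Psi(u,R_x(u)).$$

Let $u<\tau$ avoid the countably many crossings of pairs of rational points. Some rational $x$ has $R_x(u)>0$, and no other rational point has the same value. Hence $\{R_x(u):x\in\mathcal X\}$ is a nondegenerate interval. Analyticity in $r$ and continuity give

$$\Psi(u,r)=\tilde\Psi(u,r),\qquad0\le r\le S_e(u)\wedge\tilde S_e(u).\tag{5.8}$$

If $\tilde S_e(u)>S_e(u)$, it follows that

$$f_e(u)=\Psi(u,S_e(u))=\tilde\Psi(u,S_e(u))\le\tilde\Psi(u,\tilde S_e(u))=\tilde f_e(u).$$

The symmetric statement also holds. Thus $|\tilde S_e-S_e|$ is nonincreasing on $(-\infty,\tau)$. It tends to zero at $-\infty$, so it vanishes on this interval. This proves the assertion about $F(y\mid x)$.

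By (5.8) and continuity, $\gamma=\tilde\gamma$ on an open set, and hence on the whole triangle. The curves $s\mapsto1-s-t+\mathsf C(s,t)$ fill the triangle and are the integral curves of $dr/ds=-\gamma(s,r)$. The curve with label $t$ has limit $1-t$ as $s\downarrow0$. The same is true for $\tilde{\mathsf C}$, so uniqueness of integral curves gives $\mathsf C=\tilde{\mathsf C}$. □

**PROOF OF THEOREM 3.6.** (a) By Step 1 of the proof of Theorem 3.2, the derivative of $\Phi$ at the true point is injective. Let $2c$ be its smallest singular value. The same step shows that, for small $\eta$, the function $\Phi$ of any structure in $\mathcal N_\eta$ has a zero $\tilde w\in W$ whose first component is the parameter of that structure.

We use the usual kernel bounds on compact subsets of $I_i$, which hold uniformly over $\mathcal N_\eta$. The estimators of $H$ and $h_1$ have pointwise error $O_P(a_n^\ell)$. Those of $h$, $h_1$ and $h_1'$ are uniformly consistent, because $\ell\ge2$ and $na_n^3/\log n\to\infty$.

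For small $W$ and $\eta$, with probability tending to one, the derivative of $\hat\Phi$ is therefore within $c$ of the true derivative at the center, throughout $W$. On that event the minimizer $\hat w$ satisfies

$$c|\hat w-\tilde w|\le|\hat\Phi(\hat w)-\hat\Phi(\tilde w)|\le2|\hat\Phi(\tilde w)|=O_P(a_n^\ell).$$

(b) Take independent censoring, $m\equiv0$, $\sigma\equiv1$ and standard logistic $F_e$. Let $g_2=F_e$. Let $g_1$ be a smooth distribution function with positive density that equals $F_e(u+1)$ outside a compact interval and crosses $g_2$ exactly twice, transversally. The rank is two by Remark 3.1.

Consider the candidate with $\tilde m(2)=\epsilon_n=c_0a_n^\ell$, where $c_0>0$ is small, and all other parameters unchanged. Outside the compact interval, for $\epsilon_n<1/2$,

$$R_1(u)=\frac1{(1+e^u)(1+e^{u+1})}<\frac1{(1+e^{u+\epsilon_n})^2}=\tilde R_2(u),$$

$$q_1(u)=F_e(u)R_1(u)<F_e(u+\epsilon_n)\tilde R_2(u)=\tilde q_2(u).$$

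Inside the interval, for large $n$, the difference $R_1-\tilde R_2$ has two simple zeros $v_1,v_2$, and $\tilde q_2-q_1=O(\epsilon_n)$ at both. Let $\psi$ be smooth and compactly supported, with $\psi(0)=1$. Leave $H$ unchanged and add to $h_1(y\mid1)$ the function

$$\sum_{j=1}^2(\tilde q_2-q_1)(v_j)\,\psi\Big(\frac{y-v_j}{a_n}\Big).$$

Its $C^1$ norm tends to zero and its $C^\ell$ norm is $O(c_0)$. Both subdensities stay positive. After the change, $R_1-\tilde R_2$ and $q_1-\tilde q_2$ have the same simple zeros and the same signs. By Theorem 3.1, the modified law is generated by a structure with $\tilde m(2)=\epsilon_n$. This structure lies in $\mathcal N_\eta$ for small $c_0$ and large $n$.

The chi-square divergence between the two laws is $O(\epsilon_n^2a_n)=O(c_0^2/n)$. For small $c_0$, their $n$-fold products are therefore within $1/2$ in total variation, while their parameters differ by $c_0n^{-\ell/(2\ell+1)}$. Le Cam's two-point inequality completes the proof. □
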